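# A DISTRIBUTION-FREE ESTIMATOR OF SMOOTH CONVEX CONTOURS: OPTIMAL UNIFORM RATE AND UNIVERSAL LIMIT LAW IN DIMENSIONS TWO TO FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyler's estimator of scatter maximizes the likelihood of the observed directions over ellipsoids. Maximizing over all convex bodies gives an estimator of the contours of an $m$-variate density that has no tuning parameter and whose distribution does not depend on the radial law. Its distribution theory is developed for twice continuously differentiable contours of positive curvature. An exponential bound on the uniform error is proved in every dimension. For $m\le4$ it gives the rate $(\log n/n)^{2/(m+3)}$, which is minimax. In these dimensions the standardized error has a nondegenerate limit law depending on $m$ alone. The convergence holds outside a set of directions of vanishing measure, and in every direction for elliptical populations. The integrated squared error then has an exact asymptotic value, which among centered bodies is largest for ellipsoids. Also for $m\le4$, the inertia matrix of the estimator is asymptotically normal, and at elliptical populations it is asymptotically equivalent to Tyler's estimator. The center is assumed known, except in a final extension that requires an inverse second moment.

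## 1. Introduction and summary.

Given observations $x_1,\dots,x_n$ in $\mathbb R^m$, $m\ge2$, and a center $t$, Tyler (1987a) estimates scatter by the solution of

$$m\operatorname{ave}\left\{\frac{(x_i-t)(x_i-t)^T}{(x_i-t)^TV_n^{-1}(x_i-t)}\right\}=V_n,\qquad \operatorname{tr}V_n=m. \tag{1.1}$$

He shows that the shape of elliptical contours can thus be estimated with an error distribution that is the same for all radial laws. The question studied here is what becomes of this theory when the contours are not known to be ellipsoids.

Let $K$ be a convex body of volume $|K|=1$ with the origin in its interior, and let $N(x)=N_K(x)=\inf\{s>0:x\in sK\}$ be its gauge. The observations are a random sample from the density

$$g\{N(x-t)\}, \tag{1.2}$$

where both $K$ and $g$ are unknown. Until Section 5, $t=0$. Write $d=m-1$, and let $S$ be the unit sphere. In polar coordinates, the radius $N(x_i)$ is independent of the direction $\omega_i=x_i/|x_i|$, whose law $P$ has density $N^{-m}/m$ on $S$; see Kamiya, Takemura and Kuriki (2008). The maximum likelihood estimator based on the directions is therefore

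$$K_n\in\operatorname{argmin}\big\{\operatorname{ave}\log N_L(\omega_i):\ L\text{ compact and convex},\ 0\in L,\ |L|=1\big\}. \tag{1.3}$$

Its gauge is denoted by $N_n$. Restricting $L$ to centered ellipsoids recovers (1.1) (Tyler, 1987b).

The estimator uses no smoothness, but its analysis does. Functions on $S$ that represent gauges or their differences are extended to be positively homogeneous of degree one. Primes denote derivatives along a great circle of unit speed.

**Condition 1.1.** The gauge $N$ is $C^2$ on $S$, and for some $a\in(0,1)$ one has $a\le N\le1/a$ and $a\le N''+N\le1/a$ along every great circle.

This holds for some $a$ whenever $\partial K$ is $C^2$ with positive Gauss curvature. It is assumed throughout, except in Theorem 2.1 and Lemma 2.1. Nothing is assumed about $g$ before Section 5.

The main results are as follows. For $m\le4$, Theorem 3.1 gives

$$\sup_S|\log(N_n/N)|=O_P\{(\log n/n)^{2/(m+3)}\}, \tag{1.4}$$

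and Theorem 3.2 shows that this rate is minimax. Next let

$$\kappa=\det\nabla^2(N^2/2),\qquad Z_n(\omega)=\left\{\frac{m^2n^2}{\kappa(\omega)}\right\}^{1/(m+3)}\log\frac{N_n(\omega)}{N(\omega)}. \tag{1.5}$$

The function $\kappa$ is the centro-affine curvature of $K$. For $m\le4$, Theorem 4.1 shows that the values of $Z_n$ over the sphere are asymptotically distributed as a random variable $Z$ whose law depends on neither $g$ nor $K$. Corollary 4.1 deduces the exact asymptotic loss and identifies ellipsoids as the least favorable centered contours for $K_n$. Theorem 4.2 shows that, in the same dimensions, nothing is lost to first order in estimating the scatter matrix if the population is elliptical after all.

For ellipsoids, finite sample bounds of the type (1.4), at the parametric rate, are given by Franks and Moitra (2020) and Lau and Ramachandran (2025). For convex contours the closest work is that of Xu and Samworth (2021). They assume a log-concave $g$ but no smoothness of $K$, and estimate $K$ by local averaging, with uniform error $n^{-1/(m+1)}$ up to logarithms. Leong, O'Reilly, Soh and Chandrasekaran (2022) study the related criterion $\operatorname{ave}N_L(x_i)$, which is not distribution-free. The rate (1.4) can also be reached by kernel smoothing of the directions, at the price of choosing a bandwidth and giving up convexity.

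Problem (1.3) is a likelihood problem under a convexity constraint in $d$ variables. For $d=1$, limit laws for such problems are due to Groeneboom, Jongbloed and Wellner (2001) and Balabdaoui, Rufibach and Wellner (2009), and uniform rates to Dümbgen and Rufibach (2009). Those arguments use the ordering of the knots on a line. For $d\ge2$, Seregin and Wellner (2010) obtain the pointwise lower bound $n^{-2/(d+4)}$, while the sharp upper bounds of Kim and Samworth (2016) and Kur, Dagan and Rakhlin (2019) concern integrated losses. I know of no earlier optimal uniform rate or local limit law for a convexity constrained likelihood estimator with $d\ge2$. The cases $m=3$ and $m=4$ supply both.

The difficulty is that convexity is destroyed by most local perturbations. Lemma 3.1 shows that it survives if the estimator is blended with a strongly convex gauge using a weight with polynomial tails. The device resembles the weighted energy estimates used for elliptic equations, and it requires no information about the facets of $K_n$.

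Two questions remain unresolved. The bounds for $m\ge5$ are not shown to be sharp, and for a nonelliptical $K$ the limit law is not established at each prescribed direction.

## 2. Existence and consistency.

Let $P_n$ be the empirical law of the directions, and write $Pf=\int f\,dP$. Constants $c,C>0$ depend only on $m$ and $a$ unless stated otherwise.

**Condition 2.1.** For $0<j<m$, every $j$-dimensional subspace contains fewer than $nj/m$ observations.

This is the condition of Kent and Tyler (1988) for (1.1) to have a unique solution. Under (1.2) it holds almost surely when $n>m$. For $\xi\in\mathbb R^n$ put

$$L(\xi)=\operatorname{conv}\{0,e^{\xi_1}\omega_1,\dots,e^{\xi_n}\omega_n\},\qquad \Phi(\xi)=\log|L(\xi)|-m\operatorname{ave}\xi_i .$$

The convexity asserted next is a discrete form of the dual logarithmic Brunn–Minkowski inequality of Saroglou (2016).

**Theorem 2.1.** *Under Condition 2.1, $\Phi$ is convex and attains its minimum. The solutions of (1.3) are the polytopes $L(\xi)$ of unit volume for which $\xi$ minimizes $\Phi$.*

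**Proof.** Consider families of $m$-element sets $\sigma$ of indices such that the cones spanned by $\{\omega_i:i\in\sigma\}$ have disjoint interiors. Every such family satisfies

$$|L(\xi)|\ge\frac1{m!}\sum_\sigma|\det(\omega_i:i\in\sigma)|\exp\Big(\sum_{i\in\sigma}\xi_i\Big).$$

Equality holds for a triangulation of the facets of $L(\xi)$ not containing $0$. Thus $\log|L(\xi)|$ is a maximum of convex functions.

Adding a constant to all coordinates leaves $\Phi$ unchanged, so suppose $\min\xi_i=0$. Choose a basis greedily in decreasing order of $\xi_i$, and keep only its simplex. With $I_s=\{i:\xi_i>s\}$, this gives

$$\Phi(\xi)\ge-C'+\int_0^{\max\xi_i}\Big\{\operatorname{rank}(\omega_i:i\in I_s)-\frac mn\#I_s\Big\}ds\ge-C'+\frac{\max\xi_i}n,$$

where $C'$ depends on the sample. Hence the minimum is attained.

Let $\ell(L)=\log|L|+mP_n\log N_L$, the scale invariant form of the criterion. If $\ell(L)<\infty$ and $\xi_i=-\log N_L(\omega_i)$, then $L\supset L(\xi)$. So $\ell(L)\ge\Phi(\xi)$, with equality only if $L=L(\xi)$. Conversely, $\ell\{L(\xi)\}\le\Phi(\xi)$ for every $\xi$. □

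**Remark 2.1.** The minimizers with $|L(\xi)|=1$ are those with $m\operatorname{ave}\xi_i=-\min\Phi$, so they form a compact convex set. To define $K_n$ uniquely, take the point of this set nearest to $(-\frac12\log\omega_i^TV_n^{-1}\omega_i)_{i\le n}$. Then $K_n$ is equivariant under volume preserving linear maps. It is a function of the directions, so its finite sample distribution does not depend on $g$.

Let $Q_n$ be the fitted law, with density $N_n^{-m}/m$. A function is *sublinear* if it is convex and positively homogeneous. The following inequality takes the place of equation (1.1).

**Lemma 2.1.** *For every sublinear $F:\mathbb R^m\to\mathbb R$,*

$$(P_n-Q_n)(F/N_n)\ge0. \tag{2.1}$$

**Proof.** For small $s>0$, $N_n+sF$ is the gauge of a convex body. Passing to this body increases $\ell$ by

$$mP_n\log(1+sF/N_n)+\log Q_n(1+sF/N_n)^{-m}\ge0 .$$

The function $F/N_n$, taken to be zero where $N_n=\infty$, is bounded. Differentiate at $s=0$. □

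**Lemma 2.2.** *For each $\gamma>0$ there is $\gamma'>0$, depending only on $\gamma,a,m$, such that $\sup_S|N_n-N|\le\gamma$ whenever $P_n$ is within $\gamma'$ of $P$ in the bounded Lipschitz metric. This event fails with probability at most $Ce^{-cn}$, where the constants may depend on $\gamma$.*

**Proof.** The second assertion follows from the first by applying Hoeffding's inequality to a finite net of Lipschitz functions.

Suppose the first fails along a sequence of true gauges $N^{(j)}$, empirical laws $P^{(j)}$ and solutions $L_j$. Along a subsequence, $N^{(j)}$ converges uniformly to the gauge $N$ of a body $K$, and $P^{(j)}$ converges weakly to the corresponding law $P$. Put $y_j=N^{(j)}/N_{L_j}$. Taking $F=N^{(j)}$ in (2.1) gives

$$\frac{m+1}m\int_{L_j}N^{(j)}(x)\,dx\le P^{(j)}y_j. \tag{2.2}$$

Let $x$ be a point of $L_j$ of largest norm $l_j$. The subset $(3x+L_j)/4$ of $L_j$ shows that the left side is at least $cl_j$.

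A convex body of unit volume has width at most $C$ in some unit direction $w_j$, and we may assume $w_j\to w$. Then $y_j(\omega)\le C\min(l_j,|w_j^T\omega|^{-1})$. Since $P(w^T\omega=0)=0$, the right side of (2.2) would be $o(l_j)$ if $l_j\to\infty$. So $l_j$ is bounded, and we may assume that $L_j$ converges in the Hausdorff metric to a body $L$ of unit volume.

Put $y=N/N_L$. If $\omega_j\to\omega$ and $\omega$ is not on the boundary of the cone generated by $L$, then $y_j(\omega_j)\to y(\omega)$. That boundary is $P$-null, so (2.2) yields $Py^{m+1}\le Py$. Together with $Py^m=1$, this gives $P\{(y^m-1)(y-1)\}\le0$. Hence $L=K$. As $0$ is interior to $K$, the gauges converge uniformly, a contradiction. □

## 3. Rates of convergence.

A Lipschitz function $F$ on $S$ is sublinear if and only if $F''+F\ge0$, in the sense of distributions, on every great circle. For $\theta\in S$ and $0<r\le1$ define

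$$q(\omega)=r^2+|\omega-\theta|^2,\qquad \chi=(r^2/q)^{m+2},\qquad G=\chi q^2/r^2 .$$

Direct calculation gives

$$|\chi'|\le C\chi q^{-1/2},\quad|\chi''|\le C\chi q^{-1},\quad G\le r^2,\quad PG\le Cr^{d+2},\quad PG^2\le Cr^{d+4}. \tag{3.1}$$

For $0<\varepsilon\le a/10$ let

$$\mathcal D(\theta,r,\varepsilon)=\{D:\ N+D\text{ is sublinear and }|D|\le\varepsilon q\text{ on }S\}.$$

Since $q\le5$, its members satisfy $|D|\le N/2$.

**Lemma 3.1.** *Every $D\in\mathcal D(\theta,r,\varepsilon)$ satisfies $|D'|\le C(\varepsilon q)^{1/2}$. Moreover, there is a constant $C_1$ such that*

$$F=N+D+\chi(D_1-D)$$

*is sublinear whenever $D,D_1\in\mathcal D(\theta,r,\varepsilon)$ and $(N+D_1)''+(N+D_1)\ge C_1\varepsilon^{1/2}$ on every great circle.*

**Proof.** Sublinearity gives $D''\ge-D-(N''+N)\ge-C$. Hence, for $h>0$,

$$\pm D'(s)\le\{D(s\pm h)-D(s)\}/h+Ch .$$

Take $h=\{\varepsilon q(s)\}^{1/2}$. As $q^{1/2}$ is 1-Lipschitz, $q(s\pm h)\le4q(s)$, and the first assertion follows.

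Write $F_0=N+D$ and $F_1=N+D_1$. Then

$$F''+F=(1-\chi)(F_0''+F_0)+\chi(F_1''+F_1)+2\chi'(D_1-D)'+\chi''(D_1-D).$$

The first term is nonnegative and the second is at least $C_1\varepsilon^{1/2}\chi$. By (3.1) and the first assertion, the remaining terms are bounded in absolute value by $C\varepsilon^{1/2}\chi$. □

Fix $\varepsilon_0\le a/10$ with $C_1\varepsilon_0^{1/2}\le a$, so that $D_1=0$ is admissible in Lemma 3.1. Define

$$\mathcal F(\theta,r)=\Big\{\frac{\chi D_1}{N+D}:D,D_1\in\mathcal D(\theta,r,\varepsilon_0)\Big\},\qquad\|f\|_G=\sup_S\frac{|f|}G .$$

This class contains $0$, and its members satisfy $\|f\|_G\le C$.

**Lemma 3.2.** *The $\alpha$-covering number of $\mathcal F(\theta,r)$ for $\|\cdot\|_G$ is at most $\exp(C\alpha^{-d/2})$. For $0\le\alpha_0\le\alpha$,*

$$E\sup_{\|f-\tilde f\|_G\le\alpha}|(P_n-P)(f-\tilde f)|\le Cr^{d+2}\Big\{\alpha_0+(nr^d)^{-1/2}\int_{\alpha_0}^\alpha x^{-d/4}dx\Big\}, \tag{3.2}$$

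*where $f$ and $\tilde f$ range over $\mathcal F(\theta,r)$.*

**Proof.** It suffices to cover $\mathcal D(\theta,r,\varepsilon_0)$ in the norm $\|D\|_*=\sup r^2|D|/q^2$. For $j\ge0$ put $l=2^jr$. The shell $\{l^2\le q<4l^2\}$ is covered by a bounded number of caps of radius $l/10$ with centers in the shell. If $\omega_0$ is such a center, then

$$z\mapsto l^{-2}\{(N+D)(\omega_0+lz)-N(\omega_0)-l\nabla N(\omega_0)^Tz\},\qquad z\perp\omega_0,\ |z|\le1,$$

is convex and bounded by $C$. It is therefore $C$-Lipschitz on $|z|\le1/2$, a region that covers the cap.

Uniformly bounded, uniformly Lipschitz convex functions on a $d$-dimensional ball have $\alpha$-entropy at most $C\alpha^{-d/2}$ in the supremum norm (Bronshtein, 1976). Accuracy $4^j\alpha$ suffices on the $j$th shell. Summing $C(4^j\alpha)^{-d/2}$ over $j$ proves the first assertion.

For (3.2), symmetrize and chain along these nets down to level $\alpha_0$, conditionally on the sample (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3). A link $f$ satisfies $P_nf^2\le\|f\|_G^2P_nG^2$, and the remainder contributes at most $C\alpha_0P_nG$. Take expectations and use (3.1). □

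Put $e_n=n^{-2/(m+3)}$ for $m\le4$, $e_n=n^{-1/4}(\log n)^{1/2}$ for $m=5$, and $e_n=n^{-1/(m-1)}$ for $m\ge6$.

**Theorem 3.1.** *Under Condition 1.1, for every $g$, every $\theta\in S$, $n>m$ and $Ce_n\le s\le1$,*

$$\Pr\{|\log(N_n/N)(\theta)|>s\}\le C\exp\{-cns^{(m+3)/2}\},$$

$$\Pr\Big\{\sup_S|\log(N_n/N)|>s\Big\}\le Cs^{-d/2}\exp\{-cns^{(m+3)/2}\}.$$

*In particular, (1.4) holds for $m\le4$, and the uniform error is $O_P(e_n)$ for $m\ge5$.*

**Proof.** Let $D_n=N_n-N$. It is enough to prove that

$$\Pr\{D_n\notin\mathcal D(\theta,r_0,\varepsilon_0)\}\le C\exp(-cnr_0^{d+4})\qquad\text{for }Ce_n\le r_0^2\le1. \tag{3.3}$$

Indeed, membership implies $|\log(N_n/N)|\le r_0^2$ on the cap of radius $r_0$ about $\theta$, and $Cr_0^{-d}$ such caps cover $S$.

By Lemma 2.2, the event $A_n=\{\sup|D_n|\le\varepsilon_0/16\}$ fails with probability at most $Ce^{-cn}$. Suppose that $A_n$ occurs and $D_n\notin\mathcal D(\theta,r_0,\varepsilon_0)$. Let $\omega_*$ maximize $|D_n(\omega)|/\varepsilon_0-|\omega-\theta|^2$. The maximum $\rho^2$ exceeds $r_0^2$. Set

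$$\rho_*^2=\rho^2+|\omega_*-\theta|^2=|D_n(\omega_*)|/\varepsilon_0\le1/16,$$

and choose $r=2^jr_0$, $j\ge1$, with $\rho_*\le r<2\rho_*$. Then

$$D_n\in\mathcal D(\theta,r,\varepsilon_0),\qquad|\omega_*-\theta|\le r,\qquad|D_n(\omega_*)|\ge\varepsilon_0r^2/4 .$$

By the derivative bound in Lemma 3.1, $|D_n|\ge cr^2$ on a cap of radius $cr$ about $\omega_*$. Thus $P(\chi D_n^2)\ge cr^{d+4}$.

By the same lemma, $N_n-\chi D_n$ is sublinear. Inserting it in (2.1) gives

$$-(P_n-P)\frac{\chi D_n}{N_n}\ \ge\ P\Big[\frac{\chi D_n}{N_n}\Big\{1-\Big(\frac N{N_n}\Big)^m\Big\}\Big]\ \ge\ cP(\chi D_n^2).$$

Consequently $T_r=\sup_{f\in\mathcal F(\theta,r)}|(P_n-P)f|$ is at least $c_2r^{d+4}$, for a constant $c_2>0$.

It remains to bound the probability of this event for each fixed $r=2^jr_0\le1$. In (3.2) take $\alpha=C$, with $\alpha_0=0$ if $d\le3$ and $\alpha_0=(nr^d)^{-2/d}$ otherwise. This gives $ET_r\le Ce_nr^{d+2}$ for $r^2\ge e_n$. So $ET_r\le c_2r^{d+4}/4$ when $r_0^2/e_n$ is sufficiently large.

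For a class with $|f|\le b$ and $Pf^2\le\sigma^2$, Talagrand's inequality (see Bousquet, 2002) gives

$$\Pr(T_r\ge2ET_r+x)\le\exp\{-cn\min(x^2/\sigma^2,x/b)\}.$$

Here $b=Cr^2$ and $\sigma^2=Cr^{d+4}$. Hence $\Pr(T_r\ge c_2r^{d+4})\le\exp(-cnr^{d+4})$. Since $nr_0^{d+4}\ge1$, summation over $j$ proves (3.3). □

For $m\le4$ the restriction $r_0^2\ge Ce_n$ in (3.3) can be dropped by enlarging the leading constant.

**Theorem 3.2.** *Let $m\ge2$, and let $a$ be such that the ball of unit volume satisfies the inequalities of Condition 1.1 strictly. Suppose it is known that $g(s)=e^{-s}/m!$. For all large $n$, every estimator $\tilde N$ satisfies*

$$\sup_K\Pr\Big\{\sup_S|\log(\tilde N/N)|\ge c(\log n/n)^{2/(m+3)}\Big\}\ge\tfrac12,$$

*where $K$ ranges over the bodies satisfying Condition 1.1.*

**Proof.** Let $r^{d+4}=\log n/n$, and take at least $cr^{-d}$ disjoint caps of radius $r$, with centers $\theta_j$. Let $\beta$ be smooth, with $\beta(0)=1$ and $\beta=0$ on $[1,\infty)$. Define $N^{(j)}$ to be proportional to $1+\gamma r^2\beta(|\omega-\theta_j|^2/r^2)$, normalized to unit volume. For a small constant $\gamma$ these gauges satisfy Condition 1.1, and their logarithms are $c\gamma r^2$ apart in the supremum norm.

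For two of them, $N$ and $N(1+u)$, the Kullback–Leibler divergence per observation is $mPu$. The volume constraint $P(1+u)^{-m}=1$ gives $mPu\le CPu^2\le C\gamma^2\log n/n$. The logarithm of the number of hypotheses is at least $c\log n$, so Fano's inequality applies when $\gamma$ is small. □

## 4. Distribution theory: Location known.

From now on $m\le4$. Set $Z_n=0$ on the exponentially rare event that $N_n$ is not finite. By Theorem 3.1,

$$\sup_{n,\omega}E\{Z_n(\omega)^4\,1_{A_n}\}\le C. \tag{4.1}$$

The limit law is defined by a white noise problem on $\mathbb R^d$. For $R\ge1$ put

$$\varepsilon=R^{-7/4},\qquad\chi_R(z)=(1+|z|^2/R^2)^{-m-2},\qquad\pi_R=\chi_R\Big/\!\int\chi_R,$$

$$\mathcal C_R=\{v:\ |z|^2/2+v(z)\text{ is convex and }|v(z)|\le\varepsilon(R^2+|z|^2)\}.$$

The set $\mathcal C_R$ is convex, and it is compact for locally uniform convergence. On $\mathcal C_R$ this topology is given by the norm $\sup R^2|v(z)|/(R^2+|z|^2)^2$. The proof of Lemma 3.2 bounds the entropy in this norm by $C\alpha^{-d/2}$.

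Let $W$ be Gaussian white noise. In $L^2(\mathbb R^d)$, the set $\chi_R\mathcal C_R$ has $x$-entropy at most $C(R^{2+d/2}/x)^{d/2}$ and diameter at most $CR^{1/4+d/2}$. As $d\le3$, Dudley's entropy bound shows that $v\mapsto W(\chi_Rv)$ has a continuous version on $\mathcal C_R$, and that

$$E\sup_{\mathcal C_R}|W(\chi_Rv)|\le CR^{d+1/4},\qquad\sup_{\mathcal C_R}\int\chi_Rv^2\le CR^{d+1/2}. \tag{4.2}$$

By continuity, almost every path is affine in $v$. Let $U^R$ be the unique minimizer of $\frac12\int\chi_Rv^2-W(\chi_Rv)$ over $\mathcal C_R$. It satisfies

$$\int\chi_RU^R(v-U^R)\ge W(\chi_Rv)-W(\chi_RU^R),\qquad v\in\mathcal C_R. \tag{4.3}$$

**Theorem 4.1.** *Let $m\le4$. If $z$ has density $\pi_R$ and is independent of $W$, then $U^R(z)$ converges in distribution as $R\to\infty$. The limit $Z$ has mean zero and variance $\sigma_m^2\in(0,\infty)$. Under Condition 1.1, for every $g$ and every bounded Lipschitz function $\varphi$:*

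(i) *$\int b\,\varphi(Z_n)\,dP\to E\varphi(Z)\int b\,dP$ in probability, for every continuous $b$ on $S$;*

(ii) *$\int|E\varphi\{Z_n(\omega)\}-E\varphi(Z)|\,dP(\omega)\to0$;*

(iii) *if $K$ is an ellipsoid centered at $0$, then $Z_n(\theta)\to Z$ in distribution for every $\theta\in S$.*

The proof compares the estimator with $U^R$ near a fixed direction $\theta$. By a volume preserving linear map, $K$ can be put in *standard position at $\theta$*, in which

$$N(\theta+z)=\lambda\{1+|z|^2/2+o(|z|^2)\},\qquad z\in\theta^\perp\cong\mathbb R^d .$$

To do so, make the tangent plane orthogonal to $\theta$ and then normalize the Hessian. These maps and their inverses are bounded uniformly in $\theta$, so Condition 1.1 persists with a smaller constant depending only on $a$ and $m$. Both $\kappa$ and $Z_n$ are invariant, and $\kappa(\theta)=\lambda^{2m}$.

In standard position, define

$$\delta^{d+4}=\frac{\lambda^m}{mn},\qquad U_n^\theta(z)=\frac{D_n(\theta+\delta z)}{\lambda\delta^2},$$

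with $U_n^\theta=0$ if $N_n$ is not finite.

**Lemma 4.1.** *There are numbers $\beta_R\to0$ with the following property. Let $R$ be large and $\theta_1\ne\theta_2$. Every subsequence has a further subsequence along which $(U_n^{\theta_1},U_n^{\theta_2})$ converges in distribution, for locally uniform convergence. The limit $(U_1,U_2)$ can be coupled with two independent copies $U_1^R,U_2^R$ of $U^R$ so that*

$$E\int\min(1,|U_j-U_j^R|)\,\pi_R\le\beta_R,\qquad j=1,2 .$$

*Neither $U_j$ is almost surely the zero function.*

**Proof.** First fix one direction $\theta$, write $U_n=U_n^\theta$, and form $q,\chi,G$ with $r=R\delta$.

*Tightness.* Let $B_n=\{D_n\in\mathcal D(\theta,r,\lambda\varepsilon)\}$. Take a maximal $\delta$-separated set of points $\vartheta_i$ on $S$. Apply (3.3) at each $\vartheta_i$ with $r_0^2=c\varepsilon q(\vartheta_i)$, which exceeds $\delta^2$ when $R$ is large. This gives

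$$\Pr(B_n^c)\le C\sum_i\exp\{-c\varepsilon(R^2+|\vartheta_i-\theta|^2/\delta^2)\}\le C\varepsilon^{-d/2}\exp(-cR^{1/4}). \tag{4.4}$$

The function $U_n(z)+\{N(\theta+\delta z)-\lambda\}/(\lambda\delta^2)$ is convex. Its second summand converges to $|z|^2/2$, together with two derivatives, uniformly on compact sets. Since the right side of (4.4) tends to zero with increasing $R$, the sequence $U_n$ is tight. Its limits on $B_n$ lie in $\mathcal C_R$.

*Test functions.* Call $v\in\mathcal C_R$ *$\gamma$-regular* if it has compact support and $(1-\gamma)|z|^2/2+v$ is convex. For each $v\in\mathcal C_R$ and $0<\gamma<1/2$, the function $(1-2\gamma)v$ is a limit of $\gamma$-regular functions.

To see this, note that $|\nabla v|\le C(R+|z|)$, as in Lemma 3.1. Let $\zeta_T(z)=\zeta(\log|z|/\log T)$, where $\zeta$ is a smooth cutoff equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For $T\ge R$, the Hessian of $\zeta_Tv$ is at least $-(1+C/\log T)I$. So $(1-2\gamma)\zeta_Tv$ is $\gamma$-regular for large $T$.

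Put $\eta=R^{-3/4}$. Choose a countable set $\mathcal V$ of regular functions that is dense in $\mathcal C_R$ and contains a dense subset of the $(\eta/2)$-regular functions.

For a $\gamma$-regular $v$, define a homogeneous function by $D_v(\theta+\delta z)=\lambda\delta^2v(z)$, and set it equal to zero on the opposite half-space. For large $n$, the function $(1-\gamma/2)N+D_v$ is locally convex away from $0$, and hence sublinear. Also $D_v\in\mathcal D(\theta,r,2\lambda\varepsilon)$.

Now $\varepsilon^{1/2}=o(\eta)$. So for large $R$, Lemma 3.1 applies on $B_n$ to the pair $D_n,D_v$ whenever $v$ is $(\eta/2)$-regular and $n$ is large. With $W_n=-mn(P_n-P)$, inequality (2.1) becomes

$$mnP\Big[\frac{\chi(D_v-D_n)}{N_n}\Big\{1-\Big(\frac N{N_n}\Big)^m\Big\}\Big]\ge W_n\Big(\frac{\chi D_v}{N_n}\Big)-W_n\Big(\frac{\chi D_n}{N_n}\Big). \tag{4.5}$$

*Passage to the limit.* The density of $P$ at $\theta$ is $p=\lambda^{-m}/m$, and $m^2np\delta^{d+4}=1$. By Lindeberg's theorem, the variables $W_n(\chi D_v/N)$, $v\in\mathcal V$, converge jointly to $W(\chi_Rv)$.

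Let $M_n(\alpha)$ be the modulus of continuity of $W_n$ on $\mathcal F(\theta,r)$ for $\|\cdot\|_G$. By (3.2), $EM_n(\alpha)\le CR^{2+d/2}\alpha^{1-d/4}$. Pass to a subsequence and use Skorokhod's representation. We may then assume that these variables converge almost surely, and also that $U_n\to U$, $1_{B_n}\to1_B$ and $M_n(1/j)\to M(1/j)$ for every $j$. Fatou's lemma and monotonicity give $M(1/j)\to0$ almost surely.

On $B_n$, replacing a denominator $N_n$ by $N$ on the right of (4.5) changes the function by $O(r^2)$ in $\|\cdot\|_G$. On $B$, the quantity $\limsup\|D_n-D_v\|_*$ can be made arbitrarily small by taking $v\in\mathcal V$ close to $U$. It follows that on $B$,

$$W_n(\chi D_v/N_n)\to W(\chi_Rv),\qquad W_n(\chi D_n/N_n)\to W(\chi_RU).$$

The integrand on the left of (4.5) is bounded by $C\chi q^2$. Its contribution from $|\omega-\theta|>T\delta$ is therefore uniformly small for large $T$. On the remaining region, substitute the coordinate $z$. We obtain, on $B$,

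$$\int\chi_RU(v-U)\ge W(\chi_Rv)-W(\chi_RU). \tag{4.6}$$

By continuity, (4.6) holds simultaneously for all $v\in(1-\eta)\mathcal C_R$.

*Comparison.* Add (4.6) with $v=(1-\eta)U^R$ to (4.3) with $v=U$. On $B$ this gives

$$\int\chi_R(U-U^R)^2\le\eta\Big\{W(\chi_RU^R)-\int\chi_RUU^R\Big\}.$$

By (4.2), $E\{1_B\int\pi_R(U-U^R)^2\}\le CR^{-1/4}$. Together with (4.4), this is the required bound.

For two directions, carry out the construction jointly. The test functions at $\theta_1$ and $\theta_2$ eventually have disjoint supports, and the corresponding covariances under $W_n$ are $O(\delta^d)$. So the two white noises are independent, and so are $U_1^R$ and $U_2^R$.

Finally, suppose $U=0$ almost surely. Apply (4.6) to $v$ and $-v$, where $v$ is a small nonzero smooth bump. Then $W(\chi_Rv)=0$ on $B$, which is impossible since $\Pr(B)>0$. □

**Proof of Theorem 4.1.** Fix a large $R$. Let $\omega_n(\theta,z)$ be the direction, in the original coordinates, of the point whose standard coordinates at $\theta$ are $\theta+\delta z$. By tightness and the continuity of $\kappa$,

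$$Z_n\{\omega_n(\theta,z)\}-U_n^\theta(z)\to0\quad\text{in probability}. \tag{4.7}$$

If $\theta\sim P$ and $z\sim\pi_R$ are independent, then

$$\text{the law of }\omega_n(\theta,z)\text{ converges to }P\text{ in total variation}. \tag{4.8}$$

Indeed, given $\theta$, its density is asymptotically a copy of $\pi_R$ shrunk by $n^{-1/(m+3)}$, with a linear distortion that varies continuously in $\theta$. The freedom to rotate $z$ is immaterial because $\pi_R$ is radial. Fix $\omega$ and rescale $\theta-\omega$ by the same factor. Fatou's lemma shows that the lower limit of the unconditional density at $\omega$ is at least $N(\omega)^{-m}/m$. Scheffé's argument gives (4.8).

Put

$$H_n(\theta)=\int\varphi(U_n^\theta)\,\pi_R,\qquad\mu_R=E\int\varphi(U^R)\,\pi_R .$$

By (4.7), (4.8) and the continuity of $b$, the difference $\int b\,\varphi(Z_n)\,dP-\int bH_n\,dP$ tends to zero in mean. For $\theta_1\ne\theta_2$, Lemma 4.1 gives

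$$\limsup_n\big|E[\{H_n(\theta_1)-\mu_R\}\{H_n(\theta_2)-\mu_R\}]\big|\le C\beta_R,$$

where constants now also depend on $\varphi$ and $b$. Integration over both directions yields

$$\limsup_nE\Big|\int b\,\varphi(Z_n)\,dP-\mu_RPb\Big|\le C\beta_R^{1/2}. \tag{4.9}$$

With $b=1$, (4.9) shows that $\mu_R$ converges as $R\to\infty$, and that $E\int\varphi(Z_n)\,dP$ has the same limit. By (4.1), the laws of $Z_n(\omega)$ with $\omega\sim P$ are tight. So the common limit is $E\varphi(Z)$ for a random variable $Z$ with finite fourth moment. Its law depends only on $m$, since $\mu_R$ involves neither $K$ nor $g$. This proves the first assertion and (i).

For the ball, equivariance shows that the law of $Z_n(\theta)$ is the same for all $\theta$. This proves (iii). By (4.7), it also shows that for the ball every limit $U(z)$ in Lemma 4.1 has the law of $Z$. Hence

$$\int|E\varphi\{U^R(z)\}-E\varphi(Z)|\,\pi_R(z)\,dz\to0\qquad(R\to\infty).$$

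Apply Lemma 4.1 to a general $K$ to replace $U^R$ here by $U_n^\theta$, letting first $n$ and then $R$ tend to infinity. Integrating over $\theta$ and using (4.7) and (4.8) proves (ii).

For the ball, the volume constraint reads $P\exp(-m\delta^2Z_n)=1$. So $PZ_n\to0$ in probability, and $EZ=0$ by (i) and (4.1). If $Z$ were zero almost surely, every limit $U$ for the ball would vanish, contrary to Lemma 4.1. □

**Corollary 4.1.** *If $m\le4$ and Condition 1.1 holds, then in probability*

$$(mn)^{4/(m+3)}\int\log^2(N_n/N)\,dP\to\sigma_m^2\int\kappa^{2/(m+3)}\,dP .$$

*If the centroid of $K$ is $0$, the limit is at most $\sigma_m^2b_m^{4/(m+3)}$, where $b_m$ is the volume of the Euclidean unit ball. Equality then holds if and only if $K$ is an ellipsoid.*

**Proof.** Apply (i) with $b=\kappa^{2/(m+3)}$ and $\varphi(x)=\min(x^2,T)$, and remove the truncation by (4.1).

The map $\nabla(N^2/2)$ sends $K$ bijectively onto its polar body $K^\circ$, with Jacobian $\kappa$. So $P\kappa=\int_K\kappa\,dx=|K^\circ|$, and Jensen's inequality bounds the integral by $|K^\circ|^{2/(m+3)}$. For a body with centroid $0$, the Blaschke–Santaló inequality states that $|K||K^\circ|\le b_m^2$, with equality exactly for ellipsoids (Schneider, 2014). For an ellipsoid $\kappa$ is constant, so Jensen's inequality is also an equality. □

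**Remark 4.1.** The integral in Corollary 4.1 is a multiple of the $L_p$ affine surface area with $p=2m/(m+1)$, and the bound on it is the affine isoperimetric inequality of Lutwak (1996). Statistically, the loss at the normal distribution is an asymptotic upper bound for the loss at each population (1.2) with centered contours satisfying Condition 1.1.

Smooth functionals of $K_n$ converge at the parametric rate. Let $\Sigma(L)=\int_Lxx^Tdx$ be the inertia matrix of $L$.

**Theorem 4.2.** *Let $m\le4$ and let Condition 1.1 hold. For every $b\in C^2(S)$, $Q_nb=P_nb+o_P(n^{-1/2})$. Furthermore,*

$$\Sigma(K_n)-\Sigma(K)=(P_n-P)(\omega\omega^T/N^2)+o_P(n^{-1/2}), \tag{4.10}$$

*so $\Sigma(K_n)$ is asymptotically normal. If $K$ is an ellipsoid centered at $0$, then*

$$m\Sigma(K_n)/\operatorname{tr}\Sigma(K_n)=V_n+o_P(n^{-1/2}).$$

**Proof.** Put $y=N/N_n-1$. By (1.4) and $m\le4$, $\sup y^2=o_P(n^{-1/2})$. For a small $\gamma>0$, both functions $N(1\pm\gamma b)$ are sublinear. Inserting them in (2.1) gives

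$$\gamma|(P_n-Q_n)b|\le\max_\pm|(P_n-P)\{(1\pm\gamma b)y\}|+O_P(\sup y^2).$$

On $A_n$, the function $y$ belongs to a class with supremum norm entropy at most $C\alpha^{-d/2}$, by the covering in Lemma 3.2 with $r=1$. As $d\le3$ and $\sup|y|\to0$ in probability, chaining shows that the first term is $o_P(n^{-1/2})$. This proves the first assertion.

Since $Q_nb=P\{b(1+y)^m\}$, it follows that $mP(by)=(P_n-P)b+o_P(n^{-1/2})$. In polar coordinates,

$$\Sigma(K_n)=\frac m{m+2}P\big\{\omega\omega^TN^{-2}(1+y)^{m+2}\big\},$$

and expansion in $y$ gives (4.10).

For the ball, the normalized inertia matrix is thus

$$I+(m+2)\{\operatorname{ave}(\omega_i\omega_i^T)-I/m\}+o_P(n^{-1/2}).$$

This is also the expansion of $V_n$ obtained from equation (3.7) of Tyler (1987a). Equivariance extends the conclusion to all centered ellipsoids. □

## 5. Estimating the contours when location is unknown.

Let $K_n$ now be computed from the residuals $x_i-t_n$, omitting any that is zero. The estimate $t_n$ may depend on the same sample. Almost surely no $j$-dimensional plane with $j<m$ contains more than $j+1$ observations, so the residuals satisfy Condition 2.1 for large $n$.

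As in Section 4 of Tyler (1987a), the population must not be too concentrated at its center. The moment condition below holds for every bounded density when $m=3$ or $m=4$. For $m=2$ it excludes densities that are bounded away from zero near $t$.

**Theorem 5.1.** *Let $m\le4$ and let Condition 1.1 hold. If $t_n-t=O_P(n^{-1/2})$ and $E|x_1-t|^{-2}<\infty$, then (1.4), Theorem 4.1(i) and Corollary 4.1 remain valid, with the same $Z$.*

**Proof.** Take $t=0$, and put $\delta_0=n^{-1/(d+4)}$. The moment condition gives $\Pr\{N(x_1)\le h\}=o(h^2)$. Choose $l_n\to\infty$ so slowly that $l_nn^{-1/2}=o(\delta_0^2)$ and

$$\Pr\{N(x_1)\le h_n\}=o(\delta_0^{d+2}),\qquad\text{where }h_n=l_n^2\delta_0^{(d+2)/2}.$$

With probability tending to one, $|t_n|\le l_nn^{-1/2}$.

Let $r\ge\delta_0$, $f\in\mathcal F(\theta,r)$ and $|\tau|\le l_nn^{-1/2}$. Define $f^\tau(x)$ to be the value of $f$ at the direction of $x-\tau$ if $N(x)>h_n$, and at the direction of $x$ otherwise. The following three estimates are uniform in $\theta$, $r$, $f$ and $\tau$.

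First, $|f|\le Cr^2$, and the proportion of observations with $N(x_i)\le h_n$ is $o_P(\delta_0^{d+2})$. So the average of $f$ over the directions of the nonzero $x_i-\tau$ differs from $\operatorname{ave}f^\tau(x_i)$ by $o_P(1)r^{d+4}$.

Second, $Y=x_1/N(x_1)$ has density $Y^T\nu/m$ on $\partial K$, where $\nu$ is the outer unit normal. For small $w$, the direction of $Y-w$ therefore has density

$$\frac{N_{K-w}^{-m}}m\cdot\frac{Y^T\nu}{(Y-w)^T\nu}=\frac{N^{-m}}m\{1+O(|w|)\}.$$

Conditioning on the radius gives

$$|Ef^\tau(x_1)-Pf|\le C|\tau|\,E\{N(x_1)^{-1}\}\,PG=o(1)r^{d+4}.$$

Third, the direction used in $f^\tau(x)$ is within $C\delta_0/l_n$ of that of $x$. By Lemma 3.1 and (3.1), $|f'|\le CG/r$, and $G$ changes by a bounded factor over distances of order $r$. Hence

$$\|f^\tau-\tilde f^{\tilde\tau}\|_G\le C\|f-\tilde f\|_G+C|\tau-\tilde\tau|/(rh_n).$$

So the enlarged class $\{f^\tau\}$ satisfies both conclusions of Lemma 3.2, and $\|f^\tau-f\|_G\le C/l_n$.

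The empirical law of the residual directions converges weakly to $P$ in probability, so the first assertion of Lemma 2.2 applies. Intersect $A_n$ with the event that $|t_n|\le l_nn^{-1/2}$ and that the factor $o_P(1)$ in the first estimate is below a suitable deterministic null sequence. The resulting event has probability tending to one.

On this event, the proof of (3.3) applies with $T_r$ taken over the enlarged class. The two additional errors are $o(1)r^{d+4}$ and are absorbed by the lower bound $c_2r^{d+4}$. This gives (1.4), and also (4.1) and (4.4) restricted to the event.

In (4.5), where $r=R\delta$, the same errors are $o(1)$ after multiplication by $mn$. Replacing $f^\tau$ by $f$ changes $W_n$ by $o_P(1)$, by (3.2) for the enlarged class. So the limiting inequality (4.6) is unchanged. Lemma 4.1, (4.9) and the stated conclusions follow as before. □
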